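# On Estimating the Distribution of Local Second-Order Statistics of Inhomogeneous Spatial Point Processes: A Harmonic Mean Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shifted subblocks of an intensity reweighted stationary point process can serve as replicates for the variance of a statistic computed on a small set $B$. We ask how many replicates they provide for its distribution. We consider a fixed convex $B$ in a rectangular window and a known Lipschitz intensity bounded away from zero and infinity. The processes become stationary when thinned to constant intensity, and they satisfy moment and mixing bounds. The target is the probability of an event that involves a bounded number of points and has positive Poisson probability, such as the event that the local $K$-function does not exceed a given value.

Let $\log n_{\rm eff}$ be the largest entropy of a weighting of the subblocks whose harmonic mean intensity is, at every location, at least half the intensity on $B$. For every $\varepsilon>0$ we construct an unbiased estimator with variance $O(n_{\rm eff}^{-1+\varepsilon})$. Provided the moment and mixing bounds are not too tight, no estimator has worst-case mean squared error of smaller order than $n_{\rm eff}^{-1-\varepsilon}$. The parametric rate can hold even if nearly every subblock is somewhere far sparser than $B$. We also determine the corresponding rate for Cox processes.

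**Keywords:** Intensity reweighted stationary processes; Laguerre polynomials; Local $K$-function; Minimax rate; Thinning

## 1. INTRODUCTION

Consider a simple point process $N$ on a window $W\subset\mathbb R^2$, with intensity $\lambda(\cdot)$ and product densities $\lambda_j(\cdot)$. Intensity reweighted stationarity of order $j$ (Baddeley, Møller, and Waagepetersen 2000; Guan 2009) is the requirement that

$$\lambda_j(u_1,\dots,u_j)=\lambda(u_1)\cdots\lambda(u_j)\,g_j(u_2-u_1,\dots,u_j-u_1)\tag{1}$$

for some function $g_j$. Clustering within a subregion $B$ can be measured by

$$S(B)=\sum_{u,v\in N\cap B}^{\neq}\frac{1\{\|u-v\|\le t\}}{\lambda(u)\lambda(v)},\tag{2}$$

which is the area $|B|$ times the local empirical $K$-function at lag $t>0$.

Guan (2009) estimated the variance of such statistics by treating the shifted subblocks $B+s$ as replicates of $B$. The subblocks have the wrong intensity, but the variance involves only four points at a time, and reweighting corrects for the difference. He used the estimates to standardize residuals and to locate unusually clustered parts of a rain forest plot. For fixed $B$, however, $S(B)$ does not become normal as the window grows, so its variance does not determine its tail probabilities. This leads us to ask whether the subblocks also replicate the *distribution* of $S(B)$, and how many replicates they amount to.

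A subblock whose intensity is everywhere higher than that of $B$ can be thinned to a copy of $B$. Existing nonparametric methods work in this downward direction. Guan and Loh (2007) thin to the smallest intensity before resampling. The empty space function of van Lieshout (2011) is a void probability at the smallest intensity. Recent calibrations of local statistics at the actual intensity assume a Poisson process (Kabanga Ntolo and Mwanza Lubukayi 2026). When $B$ is denser than its replicates and no model is assumed, thinning has to be inverted.

The inversion of thinning goes back to Good and Toulmin (1956). The closest results to ours concern lossy population recovery (Moitra and Saks 2013; De, O'Donnell, and Servedio 2017; Polyanskiy, Suresh, and Wu 2017; Polyanskiy and Wu 2019). Suppose that $n$ independent counts are thinned with one common retention probability $1/r$. Polyanskiy, Suresh, and Wu showed that the probability of a zero count has minimax mean squared error of order $n^{-1}$ if $r\le2$, and $n^{-1/(r-1)}$ up to logarithmic factors if $r>2$.

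In our problem there is no single $r$. The ratio $\lambda(u)/\lambda(u+s)$ varies both between and within subblocks, and different subblocks may be informative about different parts of $B$. The subblocks are also dependent, and the target depends on the positions of the points.

We find the quantity that takes the place of $r$. Under the conditions of Section 2.1, and for moment and mixing bounds that are not too tight, the minimax mean squared error for $P\{S(B)\le x\}$ at a fixed $x\ge0$ is $n_{\rm eff}^{-1+o(1)}$, where

$$\log n_{\rm eff}=\max\Big\{-\int\pi\log\pi\;:\;\int\frac{\pi(s)}{\lambda(u+s)}\,ds\le\frac2{\lambda(u)}\ \text{ for all }u\in B\Big\}$$

and $\pi$ ranges over probability densities on the admissible shifts. The factor two thus applies to a harmonic mean over subblocks, and the individual subblocks need not meet it. The formula covers every intensity satisfying our bounds, and a constant background reproduces the exponent of population recovery.

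Several ingredients are borrowed. The behavior of Laguerre polynomials under thinning is classical, and these polynomials also appear in the extrapolation bounds of Jana, Polyanskiy, and Wu (2020). Weighting observations separately at each frequency is the idea of Delaigle and Meister (2008) for heteroscedastic deconvolution; see Lee and Kennedy (2026) for a related analysis of binomial mixtures. Our lower bound adapts the generating function approach of Polyanskiy, Suresh, and Wu (2017) to cluster processes.

Section 2 gives the setting and defines $n_{\rm eff}$. Sections 3 and 4 treat general processes and Cox processes. Section 5 contains applications, and Section 6 a discussion. All proofs are in the Appendix.

## 2. THEORETICAL BACKGROUND

### 2.1 The Model and the Target

Fix a compact convex set $B$ with nonempty interior. Let $W\supset B$ be a closed rectangle. Then $W(B)=\{s:B+s\subset W\}$ is a rectangle containing the origin. We assume that its sides have length at least one, and write $n=|W(B)|$. Except in Section 5.3 the intensity is known. It satisfies

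$$0<c_1\le\lambda(u)\le c_2,\qquad|1/\lambda(u)-1/\lambda(v)|\le c_3\|u-v\|,\qquad u,v\in W.\tag{3}$$

Let $A$ be a measurable family of subsets of $B$, each having at most $k$ points. The target is

$$p=P(N\cap B\in A).$$

The choice $A=\{\emptyset\}$ gives the void probability. The event $\{S(B)\le x\}$ is also of this form. Indeed, if $B$ is split into $l$ sets of diameter at most $t$, then $j$ points produce at least $j^2/l-j$ terms in (2), each at least $c_2^{-2}$.

Write $N_s=(N-s)\cap B$ for $s\in W(B)$, and let $\#X$ be the number of points of $X$. Let $N_s^*$ be obtained by retaining each $u\in N_s$ independently with probability $c_1/\lambda(u+s)$. We use intensity reweighted stationarity in its distributional form:

$$\text{the law of }N_s^*\text{ is the same for all }s\in W(B).\tag{4}$$

Condition (4) holds for independent thinnings of stationary processes, including the inhomogeneous Neyman–Scott processes of Waagepetersen (2007). It holds for Cox processes driven by $\lambda$ times a stationary field, including the usual log-Gaussian models. It also follows from (1) at all orders whenever the thinned process is determined by its product densities.

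Let $\alpha(s,s')$ be the strong mixing coefficient between $N_s$ and $N_{s'}$. We assume that for all $s\in W(B)$,

$$E(1+\#N_s)^{4k+1}\le c_4,\qquad\int_{W(B)}\alpha(s,s')^{1/2}\,ds'\le c_5.\tag{5}$$

Let $\mathcal P$ be the class of simple point processes on $W$ with intensity $\lambda$ that satisfy (4) and (5). Its minimax risk is

$$\mathcal R(\mathcal P)=\inf_{\tilde p}\sup_{\mathcal P}E(\tilde p-p)^2,$$

where $\tilde p$ may use all the data in $W$. Constants in the theorems may depend on $B$, $A$, $c_1,\dots,c_5$ and the parameters named in the statement. They do not depend on $W$ or on the particular $\lambda$ satisfying (3).

### 2.2 The Effective Number of Replicates

For a finite nonnegative measure $\mu$ on $B$, define

$$J(\mu)=\int_{W(B)}\exp\Big\{\int_B\Big[\frac2{\lambda(u)}-\frac1{\lambda(u+s)}\Big]\mu(du)\Big\}ds,\qquad n_{\rm eff}=\inf_\mu J(\mu).\tag{6}$$

The bracket is at least $1/(2c_2)$ when $\|s\|\le1/(2c_2c_3)$. Hence, for a constant $c_0>0$,

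$$J(\mu)\ge c_0\exp\{\mu(B)/(2c_2)\}.\tag{7}$$

Also $J(0)=n$ and $J(\mu)\ge n\exp\{-\mu(B)/c_1\}$. Taking a weighted geometric mean of the two lower bounds gives $c\,n^{c_1/(c_1+2c_2)}\le n_{\rm eff}\le n$ for some $c>0$.

For a probability density $\pi$ on $W(B)$, the weighted harmonic mean intensity of the subblocks is

$$H_\pi(u)=\Big[\int_{W(B)}\frac{\pi(s)}{\lambda(u+s)}\,ds\Big]^{-1},\qquad u\in B.$$

**Theorem 1.** *Under (3), the infimum in (6) is attained, and $\log n_{\rm eff}$ is the maximum of $-\int\pi\log\pi$ over all $\pi$ such that $\lambda\le2H_\pi$ on $B$. In particular, $n_{\rm eff}=n$ if and only if the uniform density satisfies this constraint.*

## 3. ESTIMATION FOR GENERAL PROCESSES

### 3.1 The Proposed Method

Put $q_s(u)=\lambda(u)/\lambda(u+s)$. For the void probability, direct reweighting suggests the statistic $\prod_{u\in N_s}[1-q_s(u)]$. If $q_s$ exceeds 2 on any part of $B$, this statistic can grow exponentially with the number of points, and its mean need not exist. We therefore decompose it into components and pool the subblocks with different weights for each component.

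For a finite list $y_1,\dots,y_j$, let

$$\Lambda(y_1,\dots,y_j)=\sum_{V\subset\{1,\dots,j\}}\frac{(-1)^{\#V}}{(\#V)!}\prod_{l\in V}y_l.$$

The empty list gives 1. When all arguments equal $y$, this is the Laguerre polynomial $L_j(y)$.

For each $\delta\in(0,1/2]$, fix a partition of $B$ into Borel cells $B_1,\dots,B_m$ of positive area and diameter at most $\delta$. For $z\in[0,\infty)^m$, a finite set $X\subset B$ and a function $q\ge0$ on $B$, define

$$\Phi_z(X;q)=\sum_{U\subset X,\;U\in A}\ \prod_{u\in U}q(u)\ \prod_{i=1}^m\Lambda\big(z_iq(v):v\in(X\setminus U)\cap B_i\big).\tag{8}$$

Write $|z|=\sum_iz_i$ and

$$b(s,z)=\sum_iz_i\sup_{B_i}q_s,\qquad I(z)=\int_{W(B)}e^{-b(s,z)}ds.$$

Lemma 1 in the Appendix shows that the mean of $\Phi_z(N_s;q_s)$ does not depend on $s$, and that its size is at most of order $e^{b(s,z)/2}$. This suggests the weighted average

$$Y(z)=\frac1{I(z)}\int_{W(B)}e^{-b(s,z)}\,\Phi_z(N_s;q_s)\,ds.$$

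The proposed estimator is

$$\hat p=\int_{[0,\infty)^m}Y(z)\,e^{-|z|}\,dz.\tag{9}$$

### 3.2 Theoretical Justification

The cell diameter does not have to shrink as the window grows.

**Theorem 2.** *Assume (3). For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, for each fixed $\delta\le\delta_0$ and every process in $\mathcal P$,*

$$E\hat p=p,\qquad\operatorname{var}(\hat p)\le C\,n_{\rm eff}^{-1+\varepsilon}.$$

For a lower bound, the class must leave room for processes near the Poisson process. With $Z$ a Poisson variable of mean $c_2|B|$, we require that

$$c_4>E(1+Z)^{4k+1},\qquad c_5\ge2\pi\operatorname{diam}(B)^2,\tag{10}$$

$$A\text{ has positive probability under the unit rate Poisson process on }B.\tag{11}$$

Condition (11) holds for the void event, and for $\{S(B)\le x\}$ whenever $x\ge0$.

**Theorem 3.** *Assume (3), (10) and (11). For every $\varepsilon>0$ and every integer $l$ there is $c>0$ such that*

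$$\mathcal R(\mathcal P)\ge c\,\max\{n_{\rm eff}^{-1-\varepsilon},\,n^{-1}\}.$$

*The bound already holds for a pair of processes in $\mathcal P$ that have finite dependence range, satisfy (1) at every order with each $g_j$ bounded, and share their product densities up to order $l$.*

For $l\ge4$, the two processes give $S(B)$ the same mean and variance. Exact knowledge of these, or of any fixed number of moments, would therefore not improve the exponent.

## 4. ESTIMATION FOR COX PROCESSES

### 4.1 The Proposed Method

Let $\mathcal P_{\rm Cox}$ consist of the Cox processes in $\mathcal P$. For these processes, $EY(z)$ is bounded uniformly in $z$. Poorly estimated components can then be shrunk toward zero, and we use

$$\hat p_{\rm Cox}=\int_{[0,\infty)^m}\frac{I(z)}{1+I(z)}\,Y(z)\,e^{-|z|}\,dz.$$

### 4.2 Theoretical Justification

Define

$$J_{\rm Cox}(\mu)=J(\mu)+\exp\Big\{2\int_B\frac{d\mu}\lambda\Big\},\qquad n_{\rm Cox}=\inf_\mu J_{\rm Cox}(\mu).\tag{12}$$

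**Theorem 4.** *Assume (3), and let $\varepsilon\in(0,1)$. For each sufficiently small fixed $\delta$,*

$$\sup_{\mathcal P_{\rm Cox}}E(\hat p_{\rm Cox}-p)^2\le C\,n_{\rm Cox}^{-1+\varepsilon}.$$

*If (10) and (11) also hold, then $\mathcal R(\mathcal P_{\rm Cox})\ge c\,n_{\rm Cox}^{-1-\varepsilon}$.*

The extra term in (12) is the integrand of (6) with $\lambda(u+s)=\infty$. As far as the exponent is concerned, the Cox assumption is worth one additional subblock of infinite intensity.

## 5. APPLICATIONS

### 5.1 Calibration of Local Residuals

The error probability of a rule that flags $B$ when $S(B)>x$ is $1-P\{S(B)\le x\}$. The following condition for estimating it at the parametric rate involves only the intensity.

**Corollary 1.** *Assume (3). Suppose that for constants $c_6,\eta>0$, some density $\pi\le c_6/n$ satisfies $\lambda\le(2-\eta)H_\pi$ on $B$. Then, for each sufficiently small fixed $\delta$, $\operatorname{var}(\hat p)\le C/n$ throughout $\mathcal P$. Under (10) and (11), $\mathcal R(\mathcal P)$ is of exact order $1/n$.*

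For uniform $\pi$ and a window with long sides, $H_\pi$ is close to the harmonic mean of $\lambda$ over $W$. The condition also holds if a fixed positive fraction of the subblocks have $q_s\le2-\eta$. The estimator does not use $\pi$.

### 5.2 A Dense Patch in a Periodic Background

Let $B=[0,1]^2$, and let $W$ run through squares containing $B$ with $n\to\infty$. Suppose that $\lambda$ satisfies (3) on the plane and equals its maximum $\lambda^*$ on $B$. Outside a bounded set, let it agree with a $\mathbb Z^2$-periodic function $\lambda_{\rm bg}$, which may be constant. Put

$$r=\lambda^*\int_B\frac{du}{\lambda_{\rm bg}(u)}.$$

**Corollary 2.** *In this setting, under (10) and (11), both minimax risks are $n^{-1+o(1)}$ if $r\le2$. If $r>2$, then*

$$\mathcal R(\mathcal P)=n^{-1/(r-1)+o(1)},\qquad\mathcal R(\mathcal P_{\rm Cox})=n^{-2/r+o(1)}.$$

Neither the minimum nor the arithmetic mean of the background determines the rate. Suppose that the background equals $\lambda^*$ except on strips covering $0.5\%$ of the area, where it falls to a minimum of $\lambda^*/100$. Every background subblock is then somewhere 100 times sparser than $B$, and population recovery at retention probability $1/100$ has exponent $1/99$. Yet $r<1.5$, so Corollary 1 gives $\operatorname{var}(\hat p)=O(1/n)$.

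Conversely, suppose that the background equals $\lambda^*/1000$ on $1\%$ of the area. Then $r\ge10$ and the exponent for $\mathcal P$ is at most $1/9$, although the mean background intensity may exceed $0.98\lambda^*$.

### 5.3 Estimated Intensity

Suppose that $\lambda=\lambda(\cdot;\beta_0)$ with $\beta_0\in\mathbb R^d$, and that $|\log\lambda(u;\beta)-\log\lambda(u;\beta_0)|\le c_7\|\beta-\beta_0\|$ for all $u$ and all $\beta$ near $\beta_0$. Given an estimator $\hat\beta$, let $\tilde\beta$ be a nearest point of $n^{-1/2}\mathbb Z^d$. This rounding is Le Cam's discretization device.

**Corollary 3.** *Suppose that (3)–(5) hold along a sequence of windows with $n\to\infty$, and that $\hat\beta-\beta_0=O_p(n^{-1/2})$. For every $\varepsilon\in(0,1)$ and each sufficiently small fixed $\delta$, the estimator (9) computed from $\lambda(\cdot;\tilde\beta)$, for a given event $A$, differs from $p$ by $O_p(n_{\rm eff}^{-(1-\varepsilon)/2})$.*

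Guan and Loh (2007) give conditions under which the Poisson maximum likelihood estimator has the required rate.

## 6. DISCUSSION

Reweighting makes every subblock a replicate for the moments of a local statistic. For its distribution, under our conditions, the subblocks amount to $n_{\rm eff}$ replicates. This number can be an arbitrarily small power of $n$.

The results have limits. They concern one event at a time, and we do not claim uniformity in the threshold $x$. Outside Corollary 1, the bounds match in exponent but not up to constants. The lower bounds are worst-case statements, so further assumptions, such as isotropy or light tails for cluster sizes, may permit faster rates. Finally, (9) requires an $m$-dimensional integration, and its constants grow as $\delta$ decreases. We have not studied its numerical performance.

## APPENDIX: PROOFS

Below, $C$ denotes constants that do not depend on $\delta$, while $C_\delta$ and $c_\delta$ denote positive constants that may. None depends on $W$, $\lambda$ or $\mu$. We use two classical facts (Szegő 1975):

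$$|L_j(y)|\le e^{y/2}\ \ (y\ge0),\qquad\int_0^\infty L_j(y)e^{-\tau y}dy=\frac{(\tau-1)^j}{\tau^{j+1}}\ \ (\tau>0).\tag{A.1}$$

### A.1 Proof of Theorem 1

By (7), the infimum may be restricted to measures of bounded mass. These form a weakly compact set on which $J$ is continuous, so a minimizer $\mu^*$ exists. Write $f(u,s)=2/\lambda(u)-1/\lambda(u+s)$ and

$$\pi^*(s)=\exp\Big\{\int f(u,s)\mu^*(du)\Big\}\Big/J(\mu^*).$$

Adding a small mass at $u$ cannot decrease $J$. Hence $\int f(u,s)\pi^*(s)ds\ge0$ for every $u\in B$, so $\pi^*$ is feasible. The derivative of $J(\tau\mu^*)$ vanishes at $\tau=1$, so $\iint f\,d\mu^*\,\pi^*ds=0$. It follows that $-\int\pi^*\log\pi^*=\log J(\mu^*)$.

For any feasible $\pi$, Jensen's inequality gives

$$\log J(\mu^*)\ge\iint f\,d\mu^*\,\pi\,ds-\int\pi\log\pi\ge-\int\pi\log\pi.$$

The last assertion holds because only the uniform density has entropy $\log n$. ∎

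### A.2 Upper Bounds

**Lemma 1.** *Let $q$ and $f$ be bounded nonnegative measurable functions on $B$.*

(a) $|\Phi_z(X;q)|\le\max(1,\sup q)^k\,(1+\#X)^k\exp\{\tfrac12\sum_iz_i\sup_{B_i}q\}$.

(b) $\int\Phi_z(X;1)e^{-|z|}dz=1\{X\in A\}$.

(c) *Under (3)–(5), $E\,\Phi_z\big(N_s;f/\lambda(\cdot+s)\big)$ does not depend on $s\in W(B)$.*

*Proof.* (a) The function $\Lambda$ is affine in each argument, so its modulus on a cube $[0,y]^j$ is largest at a vertex. At a vertex with $l$ nonzero coordinates it equals $L_l(y)$. Thus $|\Lambda|\le e^{y/2}$ on the cube, by (A.1). The sum in (8) has at most $(1+\#X)^k$ terms.

(b) By (A.1) with $\tau=1$, the term indexed by $U$ integrates to $1\{U=X\}$.

(c) Expanding (8) gives

$$\Phi_z(X;q)=\sum_{V\subset X}\kappa_z(V)\prod_{v\in V}q(v),$$

where $\kappa_z$ depends on neither $X$ nor $q$. A subset $V$ of $N_s$ survives in $N_s^*$ with probability $\prod_{v\in V}c_1/\lambda(v+s)$. Therefore

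$$E\big[\Phi_z(N_s^*;f/c_1)\mid N_s\big]=\Phi_z\big(N_s;f/\lambda(\cdot+s)\big).$$

The variable $\Phi_z(N_s^*;f/c_1)$ is integrable by (a) and (5). Its law does not depend on $s$, by (4). ∎

**Proof of Theorem 2.** Put $\phi(z)=E\Phi_z(N_0;1)$. Lemma 1(c) with $f=\lambda$ gives $EY(z)=\phi(z)$. By parts (a) and (b), $|\phi(z)|\le Ce^{|z|/2}$ and $\int\phi(z)e^{-|z|}dz=p$.

By part (a) and (5), $\|\Phi_z(N_s;q_s)\|_4\le Ce^{b(s,z)/2}$. Davydov's inequality (Doukhan 1994) states that $|\operatorname{cov}(\xi,\xi')|\le8\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$ for variables with mixing coefficient $\alpha$. Consequently,

$$\operatorname{var}Y(z)\le\frac C{I(z)^2}\iint\alpha(s,s')^{1/2}e^{-b(s,z)/2}e^{-b(s',z)/2}\,ds\,ds'\le\frac C{I(z)}.\tag{A.2}$$

The last step uses $2xy\le x^2+y^2$, the symmetry of $\alpha$, and (5).

Choose $u_i\in B_i$, and let $\mu_z$ put mass $z_i\lambda(u_i)$ at $u_i$. Then $\int d\mu_z/\lambda=|z|$ and $\mu_z(B)\ge c_1|z|$. By (3), $\sup_{B_i}q_s\le q_s(u_i)+C\delta$. Hence

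$$e^{2|z|}I(z)\ge e^{-C\delta|z|}J(\mu_z).\tag{A.3}$$

By (6) and (7),

$$J(\mu_z)\ge n_{\rm eff}^{1-\varepsilon}\,c_0^\varepsilon\exp\{\varepsilon c_1|z|/(2c_2)\}.\tag{A.4}$$

If $C\delta\le\varepsilon c_1/(4c_2)$, these two bounds give

$$\int e^{-|z|}I(z)^{-1/2}dz\le c_0^{-\varepsilon/2}\Big(\frac{8c_2}{\varepsilon c_1}\Big)^m n_{\rm eff}^{-(1-\varepsilon)/2}.$$

Since $E|Y(z)|\le|\phi(z)|+CI(z)^{-1/2}$, the integral (9) converges absolutely almost surely, and Fubini's theorem gives $E\hat p=p$. Minkowski's inequality and (A.2) give

$$\operatorname{var}(\hat p)^{1/2}\le C\int e^{-|z|}I(z)^{-1/2}dz,\tag{A.5}$$

which completes the proof. ∎

**Proof of the upper bound in Theorem 4.** If $Z$ is Poisson with mean $y$, then

$$EL_Z(x)=\sum_{j\ge0}\frac{(-xy)^j}{(j!)^2}.$$

This is the Bessel function of order zero at $2\sqrt{xy}$, so its modulus is at most one.

Condition on the driving measure $\Xi$ of the Cox process. The multivariate Mecke formula gives

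$$E[\Phi_z(N_0;1)\mid\Xi]=E\big[\#\{U\subset N_0:U\in A\}\mid\Xi\big]\prod_iE\big[L_{\#(N_0\cap B_i)}(z_i)\mid\Xi\big].$$

Thus $|\phi(z)|\le c_4$. Writing $I=I(z)$, we obtain from (A.2) that

$$E\Big[\frac I{1+I}Y(z)-\phi(z)\Big]^2\le\frac{CI+c_4^2}{(1+I)^2}\le\frac C{1+I}.$$

By (A.3), $e^{2|z|}(1+I)\ge e^{-C\delta|z|}J_{\rm Cox}(\mu_z)$. Since $J_{\rm Cox}\ge J$, (A.4) holds with $J_{\rm Cox}$ and $n_{\rm Cox}$ in place of $J$ and $n_{\rm eff}$. Minkowski's inequality finishes the proof as before. ∎

### A.3 Lower Bounds

**Lemma 2.** *Assume (3), (10) and (11), and fix an integer $l\ge1$. For all sufficiently small $\delta$ and every finite measure $\mu\ge0$ on $B$,*

$$\mathcal R(\mathcal P)\ge\frac{c_\delta\,e^{-C\delta\mu(B)}}{J(\mu)},\qquad\mathcal R(\mathcal P_{\rm Cox})\ge\frac{c_\delta\,e^{-C\delta\mu(B)}}{J_{\rm Cox}(\mu)}.$$

*Each bound holds for a pair of processes with the properties listed in Theorem 3.*

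*Proof.* Take $\delta\le\min(c_1,1/2)$ and the cells of Section 3.1. Put $M=\max\{\mu(B),M_0\}$, where the constant $M_0\ge\max(2m,l+1)$ is fixed in Step 4. Define

$$a_i=\lceil\mu(B_i)/\delta\rceil+\lceil M/m\rceil.$$

Then

$$\delta a_i\ge\mu(B_i),\qquad\sum_i[\delta a_i-\mu(B_i)]\le2\delta M,\qquad\frac Mm\le a_i\le\frac{3M}\delta.\tag{A.6}$$

*Step 1: Signed Poisson mixtures.* Let $\sigma_0$ be the probability measure on $[0,\infty)$ with an atom $1/2$ at zero and density $(\delta/6)e^{-\delta x/3}$. For an integer $a\ge1$, let $\sigma_a$ be the signed measure with an atom 1 at zero and density $-\delta e^{-\delta x}\sum_{j<a}L_j(\delta x)$. By (A.1),

$$|\sigma_a|\le6a\,\sigma_0,\qquad\int e^{-wx}\sigma_a(dx)=h(w)^a,\qquad h(w)=\frac w{w+\delta}.\tag{A.7}$$

In particular, the moments of $\sigma_a$ of orders $0,\dots,a-1$ vanish. For $a\ge0$ and $w\ge0$, put

$$\omega_a(j;w)=\int e^{-wx}\frac{(wx)^j}{j!}\,\sigma_a(dx).$$

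For $a\ge1$ this equals $(-w)^j(h^a)^{(j)}(w)/j!$. We need two estimates for $a\ge1$.

The first is that, if $0<w\le\bar w$ and $c_1\le\bar w\le c_2$, then

$$|\omega_a(j;w)|\le2\Big(1+\frac{3c_2}\delta\Big)\,\omega_0(j;w)\exp\Big\{-\frac{\delta a}{2(\bar w+\delta)}\Big\}.\tag{A.8}$$

To see this, consider the closed complex disc with center $w$ and radius $w+\delta/3$. It avoids the pole of $h$. The Möbius map $h$ sends it to the disc with diameter $[-1/2,\,h(2w+\delta/3)]$. Since $h(2\bar w+\delta/3)\ge1/2$, on the original disc we have

$$|h|\le h(2\bar w+\delta/3)\le\exp\{-\delta/(2\bar w+2\delta)\}.$$

Cauchy's estimate bounds $|\omega_a(j;w)|$ by $[w/(w+\delta/3)]^j\sup|h|^a$. Direct integration gives

$$\omega_0(j;w)\ge\frac{[w/(w+\delta/3)]^j}{2(1+3w/\delta)},$$

and (A.8) follows.

The second estimate is that, for fixed $j$ and uniformly in $w>0$,

$$\omega_a(j;w)=\frac{(-1)^j}{j!}\,h(w)^a\Big[\Big(\frac{a\delta}{w+\delta}\Big)^j+O(a^{j-1})\Big],\tag{A.9}$$

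with no remainder when $j=0$. Indeed, let $D=w\,d/dw$ and $\gamma=\delta/(w+\delta)\in(0,1)$. Then $w^j(d/dw)^j=D(D-1)\cdots(D-j+1)$, while $Dh^a=a\gamma h^a$ and $D\gamma=-\gamma(1-\gamma)$. So $w^j(h^a)^{(j)}/h^a$ is a polynomial in $a$ and $\gamma$ whose leading term in $a$ is $(a\gamma)^j$.

*Step 2: Cluster laws.* Extend $\lambda$ by zero outside $W$. For $x\in[0,\infty)^m$, put

$$\xi_x(u)=\sum_i\frac{x_i\,1\{u\in B_i\}}{|B_i|},\qquad\Sigma_\theta=\sigma_0^{\otimes m}+\theta\bigotimes_i\sigma_{a_i}.$$

Let $Q_\theta^s$ be the mixture, under $\Sigma_\theta(dx)$, of the Poisson process laws with intensities $\lambda(u)\xi_x(u-s)$. It is a signed measure of total mass one.

Let $w_i(s)=|B_i|^{-1}\int_{B_i+s}\lambda$. Given the counts $j_i$ in the cells $B_i+s$, the positions have a law that does not depend on $x$. Hence $dQ_\theta^s/dQ_0^s=1+\theta\psi_s$, where

$$\psi_s=\prod_i\frac{\omega_{a_i}(j_i;w_i(s))}{\omega_0(j_i;w_i(s))}.$$

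If some $w_i(s)=0$, then $\psi_s=0$, because $\sigma_{a_i}$ has total mass zero.

Otherwise every $B_i+s$ meets $W$, so every point of $B+s$ is within $\delta$ of $W$. Comparing coordinates along the sides of $W$ shows that $s$ is within $\sqrt2\,\delta$ of $W(B)$. The set

$$D_s=\{s'\in W(B):\|s'-s\|\le3\delta\}$$

therefore has area at least $\delta^2$. Let $\bar w_i$ be the supremum of $\lambda$ on $B_i+s$. By (3),

$$\frac1{\bar w_i+\delta}\ge\frac1{\lambda(u+s')}-C\delta\qquad(u\in B_i,\ s'\in D_s).$$

Now (A.6) and (A.8) give, for every $s'\in D_s$,

$$\|\psi_s\|_\infty^2\le C_\delta\,e^{C\delta M}\exp\Big\{-\int_B\frac{\mu(du)}{\lambda(u+s')}\Big\}.$$

Let $I_\mu$ be the integral of the last exponential over $s'\in W(B)$, so that $J(\mu)=I_\mu\exp\{2\int d\mu/\lambda\}$. Average the inequality over $s'\in D_s$, and note that each $s'$ belongs to $D_s$ only for $s$ in a disc of radius $3\delta$. This yields

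$$\max\Big\{\sup_s\|\psi_s\|_\infty^2,\ \int\|\psi_s\|_\infty^2\,ds\Big\}\le\Gamma:=C_\delta\,e^{C\delta M}I_\mu.\tag{A.10}$$

Set $\theta_1=1/(2\sqrt\Gamma)$. For $0\le\theta\le\theta_1$, each $Q_\theta^s$ is a probability measure, and $Q_\theta^s\le\frac32Q_0^s$.

*Step 3: The processes.* Take $0<\rho\le2\delta/(3m)$. Let $\Pi_\theta$ be a Poisson process of pairs $(s,X)$ with the finite intensity measure $\rho\,ds\,Q_\theta^s(dX)$, $s\in W-B$. Under $P_\theta$, let $N$ be the union of the clusters $X$ and an independent Poisson process with intensity $[1-3\rho m/(2\delta)]\lambda$.

The clusters contribute

$$\rho\,\lambda(u_1)\cdots\lambda(u_j)\iint\xi_x(u_1-s)\cdots\xi_x(u_j-s)\,\Sigma_\theta(dx)\,ds$$

to the factorial cumulant density of order $j$. The double integral is bounded and translation invariant, so (1) holds at every order with bounded $g_j$. If $j<\sum_ia_i$, some cell receives fewer than $a_i$ of the points, and the term in $\theta$ vanishes. Since $\sum_ia_i\ge M>l$, the product densities up to order $l$ do not depend on $\theta$. The mean of $\sigma_0$ is $3/(2\delta)$, so the intensity of $N$ is $\lambda$.

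For a function $0\le f\le1$,

$$\log E_\theta\prod_{u\in N}[1-f(u)]=-\Big(1-\frac{3\rho m}{2\delta}\Big)\int f\lambda+\rho\iint\Big[e^{-\int f(u)\lambda(u)\xi_x(u-s)du}-1\Big]\Sigma_\theta(dx)\,ds.$$

This is a translation invariant functional of $f\lambda$. Thinning with probability $c_1/\lambda$ replaces $f\lambda$ by $c_1f$ on $W$, so (4) holds.

The patterns $N_s$ and $N_{s'}$ are independent when $\|s-s'\|>2\operatorname{diam}(B)$. Since $\alpha\le1/4$, the mixing bound in (5) follows from (10).

The count $\#N_s$ is stochastically dominated by the variable $Z$ in (10) plus an independent compound Poisson variable. The latter has rate $\frac32\rho|B-B|$, and its jumps are sums of $m$ independent variables with law $\omega_0(\cdot\,;c_2)$. All its moments tend to zero with $\rho$. By (10), the moment bound in (5) holds for a sufficiently small $\rho=c_\delta$, which we now fix. Thus $P_\theta\in\mathcal P$.

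The $\chi^2$ divergence between the Poisson processes $\Pi_{\theta_1}$ and $\Pi_0$ satisfies

$$1+\chi^2=\exp\Big\{\rho\,\theta_1^2\iint\psi_s^2\,dQ_0^s\,ds\Big\}\le e^{1/4}.$$

The total variation distance between $P_{\theta_1}$ and $P_0$ is therefore less than $1/2$. Write $p(\theta)=P_\theta(N\cap B\in A)$. Le Cam's two-point inequality gives, for every estimator $\tilde p$,

$$\max_{\theta\in\{0,\theta_1\}}E_\theta[\tilde p-p(\theta)]^2\ge[p(\theta_1)-p(0)]^2/16.\tag{A.11}$$

*Step 4: Separation of the targets.* The intensity measure of $\Pi_\theta$ is affine in $\theta$ and has constant finite mass. Termwise differentiation of the Poisson series gives the usual perturbation formula (see also Molchanov and Zuyev 2000):

$$p'(\theta)=\rho\iint P_\theta\{(N\cup X)\cap B\in A\}\,\psi_s(X)\,Q_0^s(dX)\,ds.$$

The signed measure $\psi_sQ_0^s$ is the Poisson mixture under $\bigotimes_i\sigma_{a_i}$. Restricting each Poisson process in this mixture to $B$ gives

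$$p'(\theta)=\rho\int\sum_{j=(j_1,\dots,j_m)}F_\theta(j,s)\prod_i\omega_{a_i}(j_i;v_i(s))\,ds,\qquad v_i(s)=\frac1{|B_i|}\int_{(B_i+s)\cap B}\lambda.\tag{A.12}$$

Here $F_\theta(j,s)$ is the probability that $N\cap B$ belongs to $A$ after adding, for each $i$, $j_i$ independent points with density proportional to $\lambda$ on $(B_i+s)\cap B$.

The integrand vanishes unless all $v_i(s)>0$. In that case every point of $B+s$ is within $\delta$ of $B$. Considering a point of $B$ that is extreme in the direction of $s$ shows that $\|s\|\le\delta$.

Let $k_0\le k$ be the largest integer for which the $k_0$-point members of $A$ form a set $A_0\subset B^{k_0}$ of positive Lebesgue measure, where the empty pattern has measure one. Such an integer exists by (11). Given their number, the points under consideration have an absolutely continuous law. Hence $F_\theta(j,s)=0$ when $|j|=\sum_ij_i>k_0$.

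We claim that, whenever all $v_i(s)>0$,

$$\max_{|j|=k_0}F_\theta(j,s)\ge c_\delta.\tag{A.13}$$

If $\delta$ is small enough, then $[B\cap(B+s)]^{k_0}$ contains at least half the measure of $A_0$ for all $\|s\|\le\delta$. One of the $m^{k_0}$ products of shifted cells contains a fraction at least $m^{-k_0}$ of that half. Each added point has density at least $c_1/(c_2|B|)$ on its support. Finally, $P_\theta(N\cap B=\emptyset)\ge\exp(-c_2|B|-|B-B|)$. These facts prove (A.13).

Put $G(s)=\prod_ih(v_i(s))^{a_i}$, and insert (A.9) into (A.12). The leading terms with $|j|=k_0$ all have the sign $(-1)^{k_0}$. By (A.6) and (A.13), their sum has modulus at least $c_\delta M^{k_0}G(s)$. All remaining terms together have modulus at most $C_\delta M^{k_0-1}G(s)$. These constants do not depend on $M_0$, so we may choose $M_0$ large enough that

$$(-1)^{k_0}p'(\theta)\ge c_\delta\int G(s)\,ds,\qquad0\le\theta\le\theta_1.$$

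For $s$ in a neighborhood of the origin that depends only on the cells, $|(B_i+s)\cap B_i|\ge(1-\delta)|B_i|$ for all $i$. For such $s$, (3) gives $1/v_i(s)\le1/\lambda(u)+C\delta$ for all $u\in B_i$. Since $h(v)^a\ge e^{-\delta a/v}$, (A.6) yields

$$G(s)\ge\exp\Big\{-\int\frac{d\mu}\lambda-C\delta M\Big\}.$$

Integrating over these $s$ and over $\theta$, we obtain

$$[p(\theta_1)-p(0)]^2\ge\frac{c_\delta}\Gamma\exp\Big\{-2\int\frac{d\mu}\lambda-C\delta M\Big\}.\tag{A.14}$$

By (A.10), the right side is at least $c_\delta e^{-C\delta M}/J(\mu)$. Since $M\le\mu(B)+M_0$, (A.11) proves the first bound.

*Step 5: Cox processes.* Replace $\Gamma$ by

$$\Gamma'=\max\Big\{\Gamma,\ \prod_i(6a_i)^2\Big\}.$$

This can only decrease $\theta_1$, so Steps 3 and 4 remain valid. By (A.7), $\Sigma_\theta$ is now a probability measure for $0\le\theta\le\theta_1$, and hence $P_\theta$ is a Cox process. By (A.6),

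$$\prod_i(6a_i)^2\le(18M/\delta)^{2m}\le C_\delta e^{\delta M}.$$

Thus $\Gamma'\le C_\delta e^{C\delta M}(1+I_\mu)$. Since $J_{\rm Cox}(\mu)=(1+I_\mu)\exp\{2\int d\mu/\lambda\}$, (A.14) gives the second bound. ∎

**Proof of Theorem 3 and of the lower bound in Theorem 4.** Taking $\mu=0$ in Lemma 2 gives the bound $c/n$. Next take the minimizer $\mu^*$ of $J$. By (7), $\mu^*(B)\le2c_2\log(n_{\rm eff}/c_0)$. If $2c_2C\delta\le\varepsilon$, then

$$e^{-C\delta\mu^*(B)}\ge(n_{\rm eff}/c_0)^{-\varepsilon},$$

which proves Theorem 3. The same argument applies to $J_{\rm Cox}$, which also satisfies (7) and attains its infimum. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Since $1\ge n\pi/c_6$, Jensen's inequality gives

$$J(\mu)\ge\frac n{c_6}\exp\Big\{\int\Big[\frac2\lambda-\frac1{H_\pi}\Big]d\mu\Big\}\ge\frac n{c_6}\exp\Big\{\eta\int\frac{d\mu}\lambda\Big\}.$$

By (A.3), $e^{2|z|}I(z)\ge(n/c_6)e^{\eta|z|/2}$ for small $\delta$. Now apply (A.5). The matching lower bound is in Theorem 3. ∎

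**Corollary 2.** Call $s$ regular if $B+s$ avoids the bounded exceptional set. The irregular shifts have bounded area. For large $n$, the regular shifts in $W(B)$ contain a union of unit lattice squares of area at least $n/2$. The average of $1/\lambda(u+s)$ over this union is $r/\lambda^*$ for every $u\in B$. With $\tau=\mu(B)/\lambda^*$, Jensen's inequality gives

$$J(\mu)\ge(n/2)\,e^{-(r-2)\tau}.\tag{A.15}$$

If $r\le2$, it follows that $n/2\le n_{\rm eff}\le n_{\rm Cox}\le n+1$.

Let $r>2$. For each $\eta\in(0,1)$, the shifts near the origin give $J(\mu)\ge c_\eta e^{(1-\eta)\tau}$. Also $J_{\rm Cox}(\mu)\ge e^{2\tau}$. Combining each of these with (A.15), we get

$$n_{\rm eff}\ge c_\eta'\,n^{(1-\eta)/(r-1-\eta)},\qquad n_{\rm Cox}\ge c\,n^{2/r}.$$

Conversely, let $\mu$ be $\tau\lambda^*$ times Lebesgue measure on $B$. Then $\int\mu(du)/\lambda(u+s)$ equals $r\tau$ for regular $s$ and is at least $\tau$ for all $s$. Hence

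$$J(\mu)\le ne^{-(r-2)\tau}+O(e^\tau).$$

The choice $e^\tau=n^{1/(r-1)}$ gives $n_{\rm eff}=O(n^{1/(r-1)})$. The choice $e^\tau=n^{1/r}$ gives $n_{\rm Cox}=O(n^{2/r})$. Theorems 2–4 complete the proof. ∎

**Corollary 3.** With probability arbitrarily close to one, $\tilde\beta$ lies in a deterministic set of boundedly many points within $O(n^{-1/2})$ of $\beta_0$. It is therefore enough to bound the mean squared error at each such point $\beta$.

The weights computed from $\beta$ have the form $f_sq_s$, where $\sup_{s,u}|f_s(u)-1|\le\eta_n=O(n^{-1/2})$. For large $n$ we have $\eta_n\le\delta$. Then (A.2) and (A.3) hold with larger constants $C$, so the variance bound of Theorem 2 persists for small $\delta$.

By Lemma 1(c), $E\Phi_z(N_s;f_sq_s)=E\Phi_z(N_0;f_s)$. The function $\Phi_z(X;q)$ is affine in each value $q(v)$, $v\in X$. On $[0,3/2]^X$ it is bounded by $C(1+\#X)^ke^{3|z|/4}$, and so, up to a constant, is each of its partial derivatives. Thus

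$$|\Phi_z(X;f_s)-\Phi_z(X;1)|\le C\eta_n(1+\#X)^{k+1}e^{3|z|/4}.$$

By (5), the bias is at most $C\eta_n\int e^{-|z|/4}dz=O(n^{-1/2})$. Since $c_0\le n_{\rm eff}\le n$, the result follows. ∎
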